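\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bone}{\bm{1}}
\newcommand{\cG}{\mathcal G}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the Error of Spectral Bisection for a Complete Bipartite Graph Minus an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Urschel and Zikatanov showed that, for every $n>48$, there is a connected
graph of order $n$ whose spectral bisection cuts more than $n^2/384$ edges in
excess of the optimum. We give a short proof of their theorem. The example is
the complete bipartite graph $K_{m,m}$ with one edge removed, together with a
dominating vertex when $n$ is odd. The signs of its Fiedler vector are read off
from the eigenvalue equation, without computing any eigenvalue. For $n\ge 11$
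the excess on this graph is greater than $n(n-10)/8$. No bisection of a graph
of order $n$ has excess greater than $n^2/8$, so the leading constant is best
possible.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C40, 05C50

\section{Introduction and preliminaries}

The graph bisection problem asks for a division of the vertices into two halves
with as few edges between them as possible. The problem is NP-hard \cite{GJ},
and a standard heuristic is to sort the vertices by their entries in a
Laplacian eigenvector and split the list in the middle \cite{PSL,CCS}. Urschel
and Zikatanov \cite{UZ} proved that this heuristic can miss the optimum by a
constant multiple of the square of the order. In this note we derive their
theorem from a simpler example, which also raises the constant from $1/384$ to
the asymptotically sharp value $1/8$. The only spectral fact we need is the
variational formula for the second eigenvalue.

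We first fix notation, which mostly agrees with that of \cite{UZ}. Let $\cG_n$
be the set of simple, connected, undirected graphs of order $n$, and let
$G=(V,E)\in\cG_n$. A vertex $i$ has neighborhood $N(i)$ and degree $d_i$. The
Laplacian $L=L(G)$ acts on $\mathbb R^V$ by
\[
[Lx]_i=d_ix_i-\sum_{j\in N(i)}x_j .
\]
Its kernel is spanned by the all-ones vector $\bone$, and its smallest positive
eigenvalue is
\begin{equation}\label{eq:rayleigh}
\lambda_2=\min_{x\perp\bone,\;x\neq0}\frac{\langle Lx,x\rangle}{\langle x,x\rangle}.
\end{equation}
We write $E_{\lambda_2}[L]$ for the set of (nonzero) eigenvectors belonging to
$\lambda_2$, which are called \emph{Fiedler vectors} \cite{F}. The entries of a
Fiedler vector sum to zero.

For $W\subset V$, let $F(W)$ be the number of edges with exactly one end in
$W$. A \emph{bisection} is a partition $(A,A^c)$ of $V$ with
$|A|=\lfloor n/2\rfloor$. The optimal cut is
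\[
b(G)=\min_{A\subset V,\;|A|=\lfloor n/2\rfloor}F(A),
\]
and the \emph{error} of a bisection $(A,A^c)$ is $F(A)-b(G)$.

Finally, let $i_+(x)=\{i\mid x_i>0\}$, and let $M(x)$ be the median of the
entries of $x$ (the mean of the two middle entries when $n$ is even). A
\emph{spectral bisection} places the vertices of $i_+(y-M(y)\bone)$ on one side
and those with $y_i<M(y)$ on the other, where $y$ is a Fiedler vector. Any
vertices with $y_i=M(y)$ are distributed so that the result is a bisection.

\section{Comparison: the spectral cut and the optimal cut}

The quality of spectral cuts has been examined from several directions.
Spielman and Teng \cite{ST} gave guarantees for the cut ratio on planar graphs
of bounded degree. Guattery and Miller \cite{GM} found graphs on which the
error of spectral bisection is linear in $n$, and Kim and Kirkland \cite{KK}
studied graphs whose Fiedler vectors have very unbalanced signs. The only
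earlier proof of a quadratic error that we know is that of
\cite[Theorem~2.3]{UZ}. There, four graphs of equal order are linked in a row
by a matching, a complete bipartite graph and a second matching. The Fiedler
vector is identified by diagonalizing the Laplacian of the links and comparing
eigenvalues on two invariant subspaces.

We keep two ideas from \cite{UZ}: the spectral cut is made to pass through a
complete bipartite graph, and a dominating vertex is used to adjust the order.
The matchings and the four auxiliary graphs, however, can be dropped.

Given $n\ge4$, put $m=\lfloor n/2\rfloor$. Take disjoint sets $X$ and $Y$ of
$m$ vertices each, and fix $u\in X$ and $v\in Y$. Let $G_n$ be the complete
bipartite graph on $X$ and $Y$ with the edge $uv$ removed. If $n$ is odd, add
one more vertex $w$, adjacent to all the others. Apart from $w$, the graph is
the chain
\[
\underbrace{\{u\}\;\;\text{------}\;\;Y\setminus\{v\}}_{S}
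\;\;\text{------}\;\;
\underbrace{X\setminus\{u\}\;\;\text{------}\;\;\{v\}}_{S'},
\]
where a line stands for all the edges between two sets. In particular,
$G_n\in\cG_n$. The sets $S$ and $S'$ marked above have $m$ vertices each.

The point of the example is that the Fiedler vector pulls $u$ and $v$ apart,
and each of them takes its neighbors in $X\cup Y$ along. The spectral bisection
therefore cuts almost all of the edges, whereas halving both $X$ and $Y$ cuts
only about half of them. The following lemma makes the first claim precise. Its
proof uses two familiar devices: a test vector supported on two vertices, and
the comparison of vertices that have the same neighbors (cf.\ \cite{F,Me}).

\begin{lemma}\label{lem:signs}
Let $n\ge4$, and let $y$ be any Fiedler vector of $G_n$. Then $M(y)=0$, and
$i_+(y)$ is either $S$ or $S'$.
\end{lemma}

\begin{proof}
The vertices $u$ and $v$ are nonadjacent and have degree $n-m-1$. Taking
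$x_u=1$, $x_v=-1$ and all other entries zero in \eqref{eq:rayleigh} gives
$\lambda_2\le n-m-1$. Hence $\delta:=n-m-\lambda_2>0$.

We now apply the eigenvalue equation
$(d_i-\lambda_2)y_i=\sum_{j\in N(i)}y_j$, recalling that $y\perp\bone$. If $w$
is present, the equation at $w$ reads $(n-1-\lambda_2)y_w=-y_w$, so $y_w=0$.
The sums of $y$ over $X$ and over $Y$ are thus opposite, and we write them as
$\delta t$ and $-\delta t$. A vertex $i\in X\setminus\{u\}$ has neighborhood
$V\setminus X$ and degree $n-m$, so its equation is $\delta y_i=-\delta t$.
Likewise, $\delta y_i=\delta t$ for $i\in Y\setminus\{v\}$. The two sums then
determine $y_u$ and $y_v$, and we obtain
\[
y_u=(\delta+m-1)t,\qquad
y=t\ \text{ on }Y\setminus\{v\},\qquad
y=-t\ \text{ on }X\setminus\{u\},\qquad
y_v=-y_u .
\]
Since $y\ne0$, we have $t\neq0$. So $y$ has the sign of $t$ on $S$ and the
opposite sign on $S'$. Its entries are symmetric about zero, whence $M(y)=0$.
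\end{proof}

It remains to count edges. Inequality \eqref{eq:UZ} below is the theorem of
Urschel and Zikatanov, who state it for $n>48$.

\begin{theorem}\label{thm:main}
Let $n\ge11$.
\begin{enumerate}
\item[\rm(i)] For every Fiedler vector $y$ of $G_n$, the set
$W=i_+(y-M(y)\bone)$ has exactly $\lfloor n/2\rfloor$ vertices, and
$F(W)-b(G_n)>n(n-10)/8$.
\item[\rm(ii)] For every $G\in\cG_n$ and every $W\subset V$, we have
$F(W)-b(G)\le n^2/8$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:UZ}
\frac{n^2}{384}<\max_{G\in\cG_n}\Bigl|\min_{y\in E_{\lambda_2}[L]}
F\bigl(i_+(y-M(y)\bone)\bigr)
-\min_{A\subset V,\;|A|=\lfloor n/2\rfloor}F(A)\Bigr|<\frac{n^2}{2}.
\end{equation}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:signs}, $W$ is $S$ or $S'$. Inside $X\cup Y$, either set
cuts exactly the $(m-1)^2$ edges between $X\setminus\{u\}$ and
$Y\setminus\{v\}$. Let $T$ consist of $\lceil m/2\rceil$ vertices of $X$ and
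$\lfloor m/2\rfloor$ vertices of $Y$. Inside $X\cup Y$, it cuts at most
$\lceil m/2\rceil^2+\lfloor m/2\rfloor^2\le(m^2+1)/2$ edges. If $w$ is present,
it contributes $m$ edges to each of $F(W)$ and $F(T)$. As $2m\ge n-1$, we get
\[
F(W)-b(G_n)\ge F(W)-F(T)\ge(m-1)^2-\frac{m^2+1}{2}
=\frac{(2m-4)^2-12}{8}>\frac{n(n-10)}{8}.
\]

(ii) Let $(A,A^c)$ be an optimal bisection. An edge cut by $W$ but not by $A$
lies inside $A$ or inside $A^c$. Among any $k$ vertices, $W$ separates at most
$\lfloor k^2/4\rfloor$ pairs. Hence
\[
F(W)-b(G)\le\Bigl\lfloor\frac{m^2}{4}\Bigr\rfloor
+\Bigl\lfloor\frac{(n-m)^2}{4}\Bigr\rfloor\le\frac{n^2}{8},
\]
where for odd $n$ the middle expression equals $(n^2-1)/8$.

The lower bound in \eqref{eq:UZ} follows from (i), because
$n(n-10)/8>n^2/384$ is equivalent to $47n>480$. The upper bound holds because
every value of $F$ lies in $[0,n^2/4]$.
\end{proof}

The only spectral bisections of $G_n$ are $(S,S^c)$ and $(S',(S')^c)$. Parts
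(i) and (ii) therefore show that the maximal error of spectral bisection over
$\cG_n$ is $n^2/8-O(n)$, however the Fiedler vector is chosen and however ties
at the median are resolved. This concerns the additive error. The ratio of the
spectral cut to the optimal cut tends to $2$ for $G_n$, while it is unbounded
for the graphs of \cite{UZ}.

We close with two comments on the form of \eqref{eq:UZ}. First, if several
entries of $y$ equal the median, then $i_+(y-M(y)\bone)$ need not be one side
of a bisection. For the complete graph and $y=(1,\dots,1,1-n)^T$ this set is
empty, and the absolute value in \eqref{eq:UZ} equals $\lfloor n^2/4\rfloor$.
Thus $n^2/8$ cannot replace the upper bound in \eqref{eq:UZ} as written. Part
(i) shows that our lower bound owes nothing to this degeneracy. Second, we have
taken $F$ to count cut edges, as the proof in \cite{UZ} does, although the
formula displayed for $F$ there gives twice that number. With $F$ doubled, (i)
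and (ii) place the maximal error of spectral bisection between $n(n-10)/4$ and
$n^2/4$, which is again strictly between $n^2/384$ and $n^2/2$ for $n\ge11$.

\end{document}
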